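# A sharp bound on the welfare loss in a mean field game model of firm-level innovation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Research by one firm benefits others, so a planner can do better than the market. We determine how much better in the multi-sector mean field game of Barker, Degond, Martin and Muûls. Start from any stationary equilibrium and hold the price index fixed. Measure the gain from a policy by the factor by which its revenue must be divided to return discounted profit to the equilibrium level. We prove that the supremum of this factor over all policies, networks and parameter values is

$$1+\max_{k>0}\frac{\sinh k-k}{ke^k+k-2\sinh k}\approx1.172 .$$

No smallness or uniqueness is assumed, and the supremum is approached with two sectors. In the same measure, this constant is also the sharp bound on the effect of all indirect spillovers on the value of a sector. Finally, we construct economies whose equilibrium employs more than four times as much research labour as every nearly optimal policy.

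## 1. Introduction

A firm choosing its research effort ignores what other firms will learn from it. This is the usual argument for subsidising research, and its force depends on how much is lost when firms are left alone. Before a model is calibrated to estimate that loss, it is useful to know which losses the model can produce.

Barker, Degond, Martin and Muûls [2] introduced a mean field game (MFG) in which sectors exchange knowledge through a weighted directed network. They proved that stationary equilibria exist, and that they are unique under weak coupling. Their simulations indicate that indirect spillovers, which travel along paths of length two or more, have a significant effect. Their motivation is under-investment in research, and they propose the comparison with the social optimum as future work. Here we find how large the welfare loss and the indirect effects can be in their model.

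The ratio between optimal and equilibrium performance is known as the price of anarchy, and its study goes back to Koutsoupias and Papadimitriou [7]. For routing games with affine costs, Roughgarden and Tardos [11] found the sharp constant $4/3$, and Roughgarden [10] showed for general classes of costs that the simplest networks are the worst. For MFGs, Carmona, Graves and Tan [4] computed the price of anarchy of linear-quadratic models. Cardaliaguet and Rainer [3] bounded the loss from above and below in nonlinear models with interaction through the costs. They stress that their estimates depend on the regularity of the data and are not universal. In economics, König, Liu and Zenou [6] and Liu and Ma [8] study optimal research policy on networks in other models. We know of no earlier welfare bound for the model of [2].

Our main result is a universal bound with the best constant. We measure welfare by a proportional compensation, in the spirit of Lucas [9], at a fixed price index and starting from the equilibrium distribution. If the revenue earned under any policy is divided by $1+\theta_1\approx1.172$, then no sector is better off than in equilibrium. No smaller constant works for all parameters, even for total profit. For a fixed revenue exponent $\alpha$, we determine the worst loss within a factor $4/3$, both in this measure and as a ratio of profits. We also show that under-investment can fail in the aggregate. Over-investment is known to arise from business stealing [1], but that effect is absent at a fixed price index.

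The starting point is that no policy can more than double the knowledge flowing into a sector. For patient firms that do no research, the value of this doubling is explicit. The difficulty is to show that research and discounting cannot make the worst case worse, although the Hamilton–Jacobi–Bellman (HJB) equation is then nonlinear and has no explicit solution. We do this with one estimate for the HJB equation and one for a discounted Fokker–Planck equation. The error that discounting creates in the second is exactly the term gained in the first.

Section 2 recalls the model and introduces the planner. Section 3 states the main theorem and proves the upper bounds. Section 4 constructs the extremal networks and treats indirect spillovers and over-investment. Section 5 lists what remains open.

## 2. Model development

### 2.1. The mean field model

**Firms.** There are $L$ sectors, and sector $\ell$ contains a fraction $A_\ell>0$ of the firms. In [2], productivity is a diffusion with noise $\sigma$, reflected in $[0,\bar z]$. Labour $h\ge0$ adds $h^\gamma$ to its drift. Sector $\ell'$ adds $A_{\ell'}p(\ell,\ell')$ times its mean productivity, where the link intensities $p(\ell,\ell')\ge0$ are arbitrary. A firm earns $B^{1-\alpha}z^\alpha-wh$ per unit time, discounted at rate $\rho$. Here $\alpha,\gamma\in(0,1)$ and $\rho,w>0$. The constant $B>0$ encodes the price index and is fixed, as in [2, Section 3].

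Changing the units of productivity, time, labour and money, we may take $\bar z=1$, $\sigma^2=2$ and $B=1$. This does not affect the ratios studied below. The dynamics become

$$dZ_\ell=\Big(h_\ell^\gamma+\sum_{\ell'}S_{\ell\ell'}\,\mathbb E Z_{\ell'}(t)\Big)dt+\sqrt2\,dB_\ell(t),\qquad\text{reflected in }[0,1],\tag{2.1}$$

where $S$ is an arbitrary nonnegative matrix, called the network. We write $s_\ell=\sum_{\ell'}S_{\ell\ell'}$ for the total strength of the direct links into sector $\ell$, and $g(z)=z^\alpha$. Integrals without limits are over $z\in[0,1]$.

**Equilibria.** The Hamiltonian $H(\lambda)=\sup_{h\ge0}(h^\gamma\lambda-wh)$ is nonnegative, nondecreasing, convex and $C^1$. The supremum is attained at $\hat h(\lambda)=(\gamma\lambda_+/w)^{1/(1-\gamma)}$, and $H'=\hat h^\gamma$. For a constant inflow $k\ge0$ and a revenue factor $a\in(0,1]$, consider

$$\rho V=V''+kV'+H(V')+ag,\qquad V'(0)=V'(1)=0.\tag{2.2}$$

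By [2, Theorem 3.4 and Proposition 3.5], with $a$ absorbed into $B$, there is a unique solution $V_a^k\in C^2([0,1])$. It is increasing in $k$, Lipschitz in $k$ for the uniform norm, and satisfies $0\le\rho V_a^k\le a$ and $(V_a^k)'>0$ on $(0,1)$. Equation (2.2) then gives $(V_a^k)''\le1$, so

$$0\le (V_a^k)'\le1.\tag{2.3}$$

Write $V^k=V_1^k$. The stationary probability density and its mean are

$$m^k(z)\propto\exp\Big(kz+\int_0^zH'\big((V^k)'\big)\,dy\Big),\qquad f(k)=\int z\,m^k .\tag{2.4}$$

An *equilibrium* is a vector $(k_\ell)$ with $k_\ell=\sum_{\ell'}S_{\ell\ell'}f(k_{\ell'})$ for every $\ell$. These vectors correspond to the solutions of the stationary MFG system, and at least one exists [2, Theorem 3.13]. Since $m^k$ is nondecreasing in $z$, we have $1/2\le f\le1$. Hence every equilibrium satisfies

$$k_\ell\le s_\ell\le2k_\ell.\tag{2.5}$$

### 2.2. The planner

Fix an equilibrium. A *policy* $h$ consists of progressively measurable processes $h_\ell\ge0$ with $\mathbb E\int_0^\infty e^{-\rho t}h_\ell\,dt<\infty$, together with a weak solution of (2.1) in which $Z_\ell(0)$ has density $m^{k_\ell}$. A policy need not be stationary or Markovian. Its revenue and its research labour are

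$$Q(h)=\sum_\ell A_\ell\,\rho\,\mathbb E\int_0^\infty e^{-\rho t}g(Z_\ell)\,dt,\qquad \Lambda(h)=\sum_\ell A_\ell\,\rho\,\mathbb E\int_0^\infty e^{-\rho t}h_\ell\,dt.$$

Put $W_a(h)=aQ(h)-w\Lambda(h)$. Stars denote equilibrium values. Integrating (2.2) against $m^k$ gives

$$W^*=Q^*-w\Lambda^*=\sum_\ell A_\ell\,\rho\int V^{k_\ell}m^{k_\ell}.\tag{2.6}$$

We will use the standard verification inequality. Suppose that $Z$ starts from a density $m$ and has drift $h^\gamma+k(t)$, with $0\le k(t)\le K$. Itô's formula for $e^{-\rho t}V_a^K(Z)$ has no boundary terms, and gives

$$\rho\,\mathbb E\int_0^\infty e^{-\rho t}\big(ag(Z)-wh\big)dt\le\rho\int V_a^Km-\rho\,\mathbb E\int_0^\infty e^{-\rho t}\big(K-k(t)\big)(V_a^K)'(Z)\,dt.\tag{2.7}$$

Equality holds for the feedback $h=\hat h((V_a^K)'(Z))$. The right side is at most $\rho\int V_a^Km$.

## 3. The welfare bound

### 3.1. Problem formulation

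**Definition 3.1.** The *welfare gap* and the *price of anarchy* of an equilibrium are

$$\Gamma=\inf\Big\{\theta\ge0:\ \frac{Q(h)}{1+\theta}-w\Lambda(h)\le W^*\text{ for every policy }h\Big\},\qquad \mathrm{PoA}=\sup_h\frac{W_1(h)}{W^*}.$$

Since $W_a\le aW_1$, we have $1+\Gamma\le\mathrm{PoA}$. At a fixed price index, revenue is proportional to the consumer's Dixit–Stiglitz index in [2], so $\Gamma$ is also a proportional change in that index.

Without research, the stationary density at inflow $k$ is $\mu_k(z)=ke^{kz}/(e^k-1)$, with $\mu_0=1$. Let $M_k$ be its distribution function. For $\alpha\in[0,1]$, define

$$G_\alpha(k)=\int z^\alpha\mu_k,\qquad \theta_\alpha=\sup_{k>0}\frac{G_\alpha(2k)}{G_\alpha(k)}-1,\qquad C_\alpha=\frac1{1-(1-\alpha)2^{-2-\alpha}} .$$

The constant $C_\alpha$ decreases from $C_0=4/3$ to $C_1=1$. Since $G_1(k)=(1-e^{-k})^{-1}-1/k$,

$$\theta_1=\max_{k>0}\frac{\sinh k-k}{ke^k+k-2\sinh k}\approx0.1718,$$

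with the maximum near $k=2.21$. Decimals in this paper are numerical evaluations of explicit formulas and are not used in the proofs.

### 3.2. The sharp constant

**Theorem 3.2.**

1. *For all $\alpha,\gamma\in(0,1)$ and $\rho,w>0$, every equilibrium on every network satisfies*
$$\Gamma\le\min\{\theta_1,\;C_\alpha\theta_\alpha\},\qquad \mathrm{PoA}\le1+\tfrac43\theta_\alpha .$$
2. *For all $\alpha,\gamma\in(0,1)$ and $0\le\theta<\theta_\alpha$, there are $\rho,w>0$ and a two-sector economy with a unique equilibrium for which $\Gamma\ge\theta$.*

*Consequently, the supremum of $\Gamma$ over all parameters, networks and equilibria is $\theta_1$.*

*Proof outline.* By (2.5) and (2.7), it is enough to compare $V_a^{2k}$ with $V^k$. We let a firm with inflow $k$ copy the feedback that is optimal for $V_a^{2k}$. The missing inflow costs it $k\int Pn$, where $P=(V_a^{2k})'$ and $n$ is its discounted occupation density. Proposition 3.4 bounds $k\int P\mu_k$ with a term to spare. Proposition 3.6 uses that term to pass from $\mu_k$ to $n$. Part (2) and the last assertion are proved in Section 4.1.

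#### The marginal value of productivity

We begin with a comparison of the two sides of a unimodal function. It is an elementary relative of the moving plane method [5].

**Proposition 3.3.** *Let $\psi\in C([0,1])\cap C^2((0,1))$ vanish at $0$ and $1$, with $\psi'>0$ on $(0,z_*)$ and $\psi'<0$ on $(z_*,1)$. Suppose that $\psi''(x)\le\psi''(y)$ whenever $0<x<y<1$ and $\psi(x)=\psi(y)$. Then $z_*\le1/2$. Moreover, $\int\Phi(\psi)\mu_k$ is nonincreasing in $k\ge0$ for every nondecreasing $C^1$ function $\Phi$.*

*Proof.* For $0<t<\psi(z_*)$, let $x(t)<y(t)$ be the two solutions of $\psi=t$. Then

$$\frac d{dt}\big[\psi'(x)^2-\psi'(y)^2\big]=2\big(\psi''(x)-\psi''(y)\big)\le0 .$$

The bracket tends to zero as $t\uparrow\psi(z_*)$, so $\psi'(x)\ge|\psi'(y)|$. Hence $(x+y)'=1/\psi'(x)-1/|\psi'(y)|\le0$. Since $x+y\to1$ as $t\downarrow0$, we get $x+y\le1$ and $z_*\le1/2$. Next,

$$\int_x^y\mu_k\,dz=e^{k(x+y-1)/2}\,\frac{\sinh(k(y-x)/2)}{\sinh(k/2)} .$$

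Both factors are nonincreasing in $k$, the second because $\xi\coth\xi$ is increasing for $\xi>0$. Multiplying by $\Phi'(t)$ and integrating in $t$ completes the proof. ∎

For $\alpha\in(0,1)$, the function $z^\alpha-z$ satisfies these hypotheses. Therefore

$$0\le G_\alpha(2k)-G_\alpha(k)\le G_1(2k)-G_1(k).\tag{3.1}$$

**Proposition 3.4.** *Let $k>0$, $a\in(0,1]$ and $P=(V_a^{2k})'$. Then:*

1. *$P(z)/z$ is bounded and nonincreasing on $(0,1]$, and $P$ is nonincreasing on $[1/2,1]$;*
2. *we have*
$$k\int P\mu_k+\rho\int P\,(M_k-M_{2k})\le a\big(G_\alpha(2k)-G_\alpha(k)\big).\tag{3.2}$$

*Proof.* Property (1): Differentiating (2.2) on $(0,1)$ gives

$$P''+bP'=\eta,\qquad\text{where } b=2k+H'(P)>0,\quad \eta=\rho P-ag' .$$

Since $g''<0$, we have $\eta'>0$ wherever $P'\ge0$.

Suppose that $P'\ge0$ and $\eta\ge0$ at some $z_0\in(0,1)$. Since $(e^{\int_0^zb}P')'=e^{\int_0^zb}\eta$, both $\eta$ and $e^{\int_0^zb}P'$ are positive just to the right of $z_0$. Both increase for as long as both are positive. Hence $P$ increases on $(z_0,1)$, which contradicts $P(1)=0<P(z_0)$.

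Thus $\eta<0$, and so $P''<0$, at every interior point where $P'\ge0$. Every interior critical point is therefore a strict local maximum, so there is exactly one, $z_*$. The function $P$ is concave on $[0,z_*]$ and decreasing afterwards. As $P(0)=0$, the ratio $P(z)/z$ is nonincreasing and bounded by $P'(0)$.

If $0<x<z_*<y<1$ and $P(x)=P(y)$, then $b(x)=b(y)$ and

$$P''(x)-P''(y)=-a\big(g'(x)-g'(y)\big)-b(x)\big(P'(x)-P'(y)\big)<0 .$$

So Proposition 3.3 applies to $P$, and $z_*\le1/2$.

Property (2): For $j\ge0$ we have $\int P'\mu_j=-j\int P\mu_j$. Integrating (2.2) against $\mu_j$ gives

$$\rho\int V_a^{2k}\mu_j=(2k-j)\int P\mu_j+\int H(P)\mu_j+aG_\alpha(j).$$

Subtract the case $j=k$ from the case $j=2k$, and use $\int V_a^{2k}(\mu_{2k}-\mu_k)=\int P(M_k-M_{2k})$. The left side of (3.2) then equals its right side plus $\int H(P)(\mu_{2k}-\mu_k)$. This last term is nonpositive by Proposition 3.3. ∎

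#### The discounted Fokker–Planck equation

**Definition 3.5.** Let $k\ge0$, let $u\ge0$ be continuous on $[0,1]$, and let $m$ be a probability density with distribution function $M$. Let $N\in C^2([0,1])$ be the unique solution of the linear problem

$$N''-(k+u)N'=\rho(N-M),\qquad N(0)=0,\quad N(1)=1.\tag{3.3}$$

We call $n=N'$ the *occupation density* for the drift $k+u$, started from $m$.

Without discounting, $n/\mu_k$ would be nondecreasing. This can fail when $\rho>0$. The next proposition controls the failure uniformly in $u$.

**Proposition 3.6.**

1. *The function $n$ is a probability density. For $v\in C^2([0,1])$ with $v'(0)=v'(1)=0$,*
$$\int\big(\rho v-v''-(k+u)v'\big)n=\rho\int vm.\tag{3.4}$$
2. *Suppose that $k>0$ and $M\le M_k$. Let $\varphi$ be continuous and nondecreasing on $[0,1]$, and positive on $(0,1]$. Let $P\ge0$ be such that $P/\varphi$ is bounded and nonincreasing. Then $c=\int\varphi n\big/\int\varphi\mu_k$ satisfies $c\ge1$, and*
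$$k\int Pn\le c\,k\int P\mu_k+\rho\int P\,(M_k-M_{2k}).\tag{3.5}$$

*Proof.* Property (1): The maximum principle gives $0\le N\le1$, so $n(0)\ge0$ and $n(1)\ge0$. Suppose that $(x,y)$ is a maximal interval on which $n<0$. Then $n(x)=n(y)=0$ and $n'(x)\le0\le n'(y)$. By (3.3),

$$N(x)\le M(x)\le M(y)\le N(y),$$

which is a contradiction. So $n\ge0$, and $\int n=1$. Finally,

$$-\int\big(v''+(k+u)v'\big)n=\int v'\big(n'-(k+u)n\big)=\rho\int v'(N-M)=\rho\int v(m-n).$$

Property (2): Let $\mathcal Lv=-v''+kv'+\rho v$ and $\Delta=M_k-N$. Then

$$\mathcal L\Delta=un+\rho(M_k-M)\ge0,\qquad\Delta(0)=\Delta(1)=0 .$$

Hence $0\le\Delta\le M_k$, and in particular $c\ge1$. Define

$$\omega=\frac{M_k-M_{2k}}{k\mu_k}=\frac{M_k(1-M_k)\tanh(k/2)}{k\mu_k}\ge0 .$$

We first prove the tail estimate

$$\int_y^1n\,dz\ \ge\ \Big(\frac{n(x)}{\mu_k(x)}-\rho\,\omega(x)\Big)\int_y^1\mu_k\,dz\qquad(0<x\le y<1).\tag{3.6}$$

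Fix $x$. Let $\chi$ solve $\mathcal L\chi=0$ on $[x,1]$, with $\chi(x)=\Delta(x)$ and $\chi(1)=0$. Put

$$\bar\chi(z)=M_k(x)\,\frac{1-M_k(z)}{1-M_k(x)},$$

so that $\mathcal L\bar\chi=\rho\bar\chi\ge0$. The maximum principle gives $\chi\le\Delta$ and $\chi\le\bar\chi$ on $[x,1]$. The first inequality is an equality at $x$, so $\chi'(x)\le\Delta'(x)=\mu_k(x)-n(x)$. Therefore $\nu=1-\chi'/\mu_k$ satisfies

$$\nu(x)\ge\frac{n(x)}{\mu_k(x)},\qquad \nu'=-\frac{\rho\chi}{\mu_k}\ge-\frac{\rho\bar\chi}{\mu_k}.\tag{3.7}$$

With $\xi=k(1-x)$, direct calculation gives

$$\int_x^1\frac{\bar\chi}{\mu_k}\,dz=\frac{M_k(x)}{k^2}\,\frac{e^\xi-1-\xi}{1-M_k(x)},\qquad \omega(x)=\frac{M_k(x)}{k^2}\,(e^\xi-1)\tanh\frac k2 .$$

The first quantity is at most the second, because

$$\big(1-M_k(x)\big)\tanh\frac k2=\frac{1-e^{-\xi}}{1+e^{-k}}\ge\tanh\frac\xi2$$

and

$$(e^\xi-1)\tanh\frac\xi2=e^\xi-1-2\tanh\frac\xi2\ge e^\xi-1-\xi .$$

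So (3.7) gives $\nu\ge n(x)/\mu_k(x)-\rho\omega(x)$ on $[x,1]$. Also,

$$\int_y^1n\,dz=1-M_k(y)+\Delta(y)\ge1-M_k(y)+\chi(y)=\int_y^1\nu\mu_k\,dz .$$

This proves (3.6).

Now let

$$D(x)=\int_0^x\varphi\,\big(n-(c+\rho\omega)\mu_k\big)\,dz .$$

We have $D(0)=0$ and $D(1)\le0$. Suppose that $D$ has a positive maximum at $x\in(0,1)$. Then $D'(x)=0$, so $n(x)/\mu_k(x)-\rho\omega(x)=c$. By (3.6), $\int_y^1(n-c\mu_k)\,dz\ge0$ for every $y\ge x$. Since $\varphi$ is nonnegative and nondecreasing, it follows that $\int_x^1\varphi(n-c\mu_k)\,dz\ge0$. The same integral over $[0,1]$ vanishes by the definition of $c$. Thus the integral over $[0,x]$ is nonpositive, and $D(x)\le0$, which is a contradiction.

Hence $D\le0$ on $[0,1]$. Each superlevel set $\{P/\varphi>t\}$ is an interval with endpoints $0$ and some $x_t$, so

$$\int P\big(n-(c+\rho\omega)\mu_k\big)=\int_0^\infty D(x_t)\,dt\le0 .$$

Multiplying by $k$ gives (3.5). ∎

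#### Doubling the inflow of knowledge

**Theorem 3.7.** *Let $\theta=\min\{\theta_1,C_\alpha\theta_\alpha\}$. For every $k\ge0$,*

$$\int V^{2k}_{1/(1+\theta)}\,m^k\le\int V^km^k,\qquad \int V^{2k}m^k\le\Big(1+\frac43\theta_\alpha\Big)\int V^km^k .$$

*Proof.* For $k=0$, both statements hold because $\int V_a^0m^0\le\int V^0m^0$ by (2.7). Let $k>0$ and $a\in(0,1]$. Put $P=(V_a^{2k})'$, $u=H'(P)$ and $v=V_a^{2k}-V^k$. Convexity gives $H(P)-H((V^k)')\le uv'$. Subtracting the two HJB equations, we obtain

$$\rho v-v''-(k+u)v'\le kP-(1-a)g .$$

Let $n$ be the occupation density for the drift $k+u$, started from $m^k$. By (3.4),

$$\rho\int vm^k\le k\int Pn-(1-a)\int gn .$$

The ratio $m^k/\mu_k$ is nondecreasing by (2.4), so the distribution function of $m^k$ is at most $M_k$. For $\beta\in[0,1]$, define

$$\varphi_\beta(z)=\min\{2^{1-\beta}z,\;z^\beta\}.$$

The two expressions cross at $z=1/2$, so $P/\varphi_\beta$ is bounded and nonincreasing by Proposition 3.4(1). We apply (3.5), multiply its last term by $c\ge1$, and then use (3.2). With $\delta=G_\alpha(2k)-G_\alpha(k)$, this gives

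$$\rho\int\big(V_a^{2k}-V^k\big)m^k\le a\,\delta\,\frac{\int\varphi_\beta n}{\int\varphi_\beta\mu_k}-(1-a)\int gn .\tag{3.8}$$

Both $\varphi_\beta/z^\beta$ and $\mu_k$ are nondecreasing. Chebyshev's integral inequality for the measure $z^\beta dz$ therefore gives

$$\frac{\int\varphi_\beta\mu_k}{G_\beta(k)}\ge(1+\beta)\int\varphi_\beta=\frac1{C_\beta}.\tag{3.9}$$

First take $\beta=\alpha$, so that $z\le\varphi_\alpha\le g$. By (3.9), $\delta\le C_\alpha\theta_\alpha\int\varphi_\alpha\mu_k$. By (3.1), $\delta\le\theta_1G_1(k)\le\theta_1\int\varphi_\alpha\mu_k$. The right side of (3.8) is thus at most $(a\theta-1+a)\int gn$, which vanishes for $a=1/(1+\theta)$.

Next take $\beta=0$ and $a=1$. Since $\varphi_0\le1$, the right side of (3.8) is at most $\frac43\delta\le\frac43\theta_\alpha G_\alpha(k)$. As $V^k$ is increasing in $z$,

$$\rho\int V^km^k\ge\rho\int V^k\mu_k=G_\alpha(k)+\int H\big((V^k)'\big)\mu_k\ge G_\alpha(k).$$

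This proves the second inequality. ∎

*Proof of Theorem 3.2(1).* Under any policy, the inflow into sector $\ell$ is at most $s_\ell\le2k_\ell$ at all times. By (2.7), the contribution of this sector to $W_a(h)$ is at most $A_\ell\,\rho\int V_a^{2k_\ell}m^{k_\ell}$. Apply Theorem 3.7, sum over $\ell$ and use (2.6). ∎

The proof shows that both bounds hold for each sector separately.

**Remark 3.8.** In [2, Section 4.1] the price is endogenous, with $B^{1-\alpha}$ inversely proportional to the index $Q_t=\sum_\ell A_\ell\mathbb EZ_\ell(t)^\alpha$. Such an equilibrium is also an equilibrium for its own value of $B$, so the upper bound extends to it as follows. Let $\mathcal U$ be a concave utility whose slope at $Q^*$ equals the equilibrium revenue coefficient, which is $1$ in our units. The choice $\mathcal U(Q)=Q^*\log Q$ reproduces the endogenous price rule. Since $\mathcal U(Q)\le\mathcal U(Q^*)+Q-Q^*$, every policy satisfies

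$$\rho\int_0^\infty e^{-\rho t}\,\mathcal U\Big(\frac{Q_t}{1+\theta_1}\Big)dt-w\Lambda(h)\le\mathcal U(Q^*)-w\Lambda^* .$$

## 4. Extremal networks

### 4.1. A small sector supplying a large one

Consider the networks

$$S=\begin{pmatrix}S_{11}&0\\ s&0\end{pmatrix}.\tag{4.1}$$

We keep $S$ fixed and let $A_1\to0$, so that sector 1 is small but heavily cited. The equilibria $(k_1,k_2)$ do not depend on $A_1$. If $S_{11}=0$, the only equilibrium is $(0,sf(0))$.

**Proposition 4.1.** *For an equilibrium of (4.1) and $a\in(0,1]$,*

$$\lim_{A_1\to0}\ \sup_hW_a(h)=\rho\int V_a^s\,m^{k_2}.$$

*Proof.* By (2.7), $W_a(h)\le A_1+\rho\int V_a^sm^{k_2}$ for every policy.

For the lower bound, give sector 1 the constant labour $j^{1/\gamma}$, where $j>0$, and give sector 2 the feedback $\hat h((V_a^s)')$. The first equation in (2.1) then has Lipschitz coefficients, and the second has a weak solution by Girsanov's theorem. Apply Itô's formula to $e^{-\rho t}(1-Z_1)^2/2$. The drift of $Z_1$ is at least $j$, and the boundary terms are nonpositive. Hence

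$$\rho\int_0^\infty e^{-\rho t}\,\mathbb E(1-Z_1)\,dt\le\frac{1+\rho/2}{j}.$$

The equality case of (2.7), together with (2.3), now gives

$$W_a(h)\ge-A_1wj^{1/\gamma}+A_2\Big(\rho\int V_a^sm^{k_2}-\frac{s(1+\rho/2)}j\Big).$$

Let $A_1\to0$ and then $j\to\infty$. ∎

It follows that two sectors are the worst case at every parameter value. This is an analogue of the theorem of [10].

**Corollary 4.2.** *Fix $\alpha,\gamma,\rho,w$ and let $f_*=\inf_{k\ge0}f(k)$. The supremum of $\mathrm{PoA}$ over all networks, sector sizes and equilibria is*

$$\sup_{k\ge0}\frac{\int V^{k/f_*}m^k}{\int V^km^k},$$

*and it is approached by networks of the form (4.1).*

*Proof.* Every equilibrium has $s_\ell\le k_\ell/f_*$, so (2.6) and (2.7) give the upper bound. Conversely, any pair $(k_1,k)$ is an equilibrium of (4.1) with $S_{11}=k_1/f(k_1)$ and $s=k/f(k_1)$. Apply Proposition 4.1, and then let $f(k_1)\to f_*$. ∎

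We next consider patient firms and expensive research. Define

$$q_\kappa(z)=\int_0^z\big(G_\alpha(\kappa)-g(y)\big)e^{-\kappa(z-y)}\,dy .$$

**Proposition 4.3.** *Fix $\alpha,\gamma,a$ and $\kappa\ge0$. As $\rho\to0$, $w\to\infty$ and $k\to\kappa$,*

$$\rho V_a^k\to aG_\alpha(\kappa),\qquad (V_a^k)'\to aq_\kappa,\qquad m^k\to\mu_\kappa$$

*uniformly on $[0,1]$. The occupation density for the drift $k+H'((V^k)')$ also tends to $\mu_\kappa$, uniformly in $z$ and in the starting density.*

*Proof.* Let $P=(V_a^k)'$. By (2.3), $H(P)$ and $H'(P)$ tend uniformly to zero, and the oscillation of $\rho V_a^k$ is at most $\rho$. So (2.2) reads

$$P'+\kappa P=\rho V_a^k(0)-ag+o(1),$$

uniformly in $z$. Integration against $\mu_\kappa$ gives the first limit. Solving from $P(0)=0$ gives the second, and (2.4) gives the third. Finally, (3.3) yields $n(z)=n(0)e^{\kappa z+o(1)}+O(\rho)$, and $\int n=1$. ∎

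*Proof of Theorem 3.2(2).* Put $a=1/(1+\theta)$ and choose $\kappa>0$ with $aG_\alpha(2\kappa)>G_\alpha(\kappa)$. In (4.1), take $S_{11}=0$ and $s=2\kappa$. As $\rho\to0$ and $w\to\infty$, we have $f(0)\to1/2$ and so $k_2\to\kappa$. By Proposition 4.3, we can fix $\rho$ and $w$ such that

$$\rho\int V_a^{2\kappa}m^{k_2}>\rho\int V^{k_2}m^{k_2}.$$

As $A_1\to0$, these two numbers are the limits of $\sup_hW_a(h)$ and of $W^*$. So $\Gamma\ge\theta$ for small $A_1$.

For the last assertion of the theorem, $G_\alpha(k)\to G_1(k)$ for each $k$ as $\alpha\uparrow1$. Thus $\liminf_{\alpha\uparrow1}\theta_\alpha\ge\theta_1$. ∎

**Remark 4.4.** At the baseline value $\alpha=1/2$ of [2], Theorem 3.2 places the worst welfare gap between $\theta_{1/2}\approx0.10$ and $C_{1/2}\theta_{1/2}\approx0.11$.

### 4.2. Indirect spillover effects

We now keep the total strength of the direct links into a sector fixed, and change the rest of the network arbitrarily.

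**Theorem 4.5.** *Let $(k_\ell)$ and $(\tilde k_\ell)$ be equilibria of two networks with the same parameters. If $s_\ell=\tilde s_\ell$ for some sector $\ell$, then*

$$\int V^{\tilde k_\ell}_{1/(1+\theta_1)}\,m^{k_\ell}\le\int V^{k_\ell}m^{k_\ell}.$$

*No smaller constant than $\theta_1$ works for all parameters, even if the first network is a single link $2\to3$ and the second is a path $1\to2\to3$.*

These two graphs are Networks 1 and 2 of [2, Section 4.2].

*Proof.* By (2.5), $\tilde k_\ell\le\tilde s_\ell=s_\ell\le2k_\ell$. The inequality follows from Theorem 3.7 and the monotonicity of $V_a^k$ in $k$.

Let $0\le\theta<\theta_1$. Choose $\alpha<1$ and $\kappa$ with $G_\alpha(2\kappa)>(1+\theta)G_\alpha(\kappa)$. Since $G_1(j)\to1$ as $j\to\infty$, we can choose $j$ with $G_\alpha(2\kappa G_1(j))>(1+\theta)G_\alpha(\kappa)$. Take $S_{32}=\tilde S_{32}=2\kappa$ and $\tilde S_{21}=2j$, with all other entries zero. As $\rho\to0$ and $w\to\infty$, Proposition 4.3 gives $k_3\to\kappa$, $\tilde k_2\to j$ and $\tilde k_3\to2\kappa G_1(j)$. The same proposition then shows that the inequality eventually fails for $\ell=3$ with $\theta$ in place of $\theta_1$. ∎

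### 4.3. Over-investment

In (4.1) the planner raises research in the small sector. The large sector then receives more knowledge and has less use for research of its own. The second effect can dominate.

**Theorem 4.6.** *Let $\alpha,\gamma\in(0,1)$ and $1<R<4^{1/(1-\gamma)}$. There are $\rho,w,\varepsilon>0$ and a two-sector economy with a unique equilibrium such that every policy $h$ with $W_1(h)\ge\sup W_1-\varepsilon$ satisfies*

$$\Lambda^*>R\,\Lambda(h).$$

For the baseline value $\gamma=1/2$ of [2], this allows any $R<16$.

*Proof.* Put $r=1/(1-\gamma)$ and $I(\kappa)=\int q_\kappa^r\mu_\kappa$. Note that $q_\kappa\ge0$ by Proposition 4.3. For $0\le x\le\kappa$,

$$\kappa^2q_\kappa\Big(1-\frac x\kappa\Big)=\int_0^{\kappa-x}\kappa\Big[G_\alpha(\kappa)-g\Big(1-\frac{x+\xi}\kappa\Big)\Big]e^{-\xi}\,d\xi .$$

Since $0\le1-g(z)\le1-z$, the quantity $\kappa(1-G_\alpha(\kappa))$ lies in $[0,1]$, and it tends to $\alpha$ as $\kappa\to\infty$ by dominated convergence. The factor multiplying $e^{-\xi}$ therefore lies in $[-1,x+\xi]$ and tends to $\alpha(x+\xi-1)$. So the integral is at most $x+1$ and tends to $\alpha x$. A further use of dominated convergence gives

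$$\kappa^{2r}I(\kappa)\to\alpha^r\int_0^\infty x^re^{-x}\,dx .$$

Hence $I(\kappa)/I(2\kappa)\to4^r$. Fix $\kappa$ and $\tau\in(0,1)$ such that $I(\kappa)>R\,\tau^{-r}I(2\kappa)$.

Take $S_{11}=0$ and $s=2\kappa$ in (4.1). Let $\tilde V$ be the function $V^{2\kappa}$ computed with the lower wage $\tau w$, and let $\tilde h=(\gamma\tilde V'/(\tau w))^r$ be its feedback. Let $n$ be the occupation density for the drift $2\kappa+\tilde h^\gamma$, started from $m^{k_2}$. Put

$$\tilde\Lambda=\int\tilde h\,n,\qquad \Lambda_2^*=\int\hat h\big((V^{k_2})'\big)m^{k_2}.$$

By Proposition 4.3, as $\rho\to0$ and $w\to\infty$,

$$(w/\gamma)^r\tilde\Lambda\to\tau^{-r}I(2\kappa),\qquad (w/\gamma)^r\Lambda_2^*\to I(\kappa).$$

Fix $\rho$ and $w$ such that $\Lambda_2^*>R\tilde\Lambda$.

Let $J=\rho\int V^{2\kappa}m^{k_2}$ and $\tilde J=\rho\int\tilde Vm^{k_2}$. Since $H(\lambda)\ge\tilde h^\gamma\lambda-w\tilde h$, the difference $v=\tilde V-V^{2\kappa}$ satisfies

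$$\rho v-v''-(2\kappa+\tilde h^\gamma)v'\le(1-\tau)w\tilde h .$$

By (3.4), $\tilde J-J\le(1-\tau)w\tilde\Lambda$.

Inequality (2.7) at the wage $\tau w$ gives $Q(h)-\tau w\Lambda(h)\le A_1+\tilde J$ for every policy. Given $\varepsilon>0$, Proposition 4.1 shows that for small $A_1$ every $\varepsilon$-optimal policy has $Q(h)-w\Lambda(h)\ge J-2\varepsilon$. Subtracting, we obtain

$$\Lambda(h)\le\tilde\Lambda+\frac{A_1+2\varepsilon}{(1-\tau)w}.$$

On the other hand, $\Lambda^*\ge(1-A_1)\Lambda_2^*$. The result follows by choosing first $\varepsilon$ and then $A_1$ small enough. ∎

## 5. Conclusion and future research

At a fixed price index, no calibration of the model of [2] can produce a welfare gap above $\theta_1\approx17.2\%$, and this figure cannot be lowered. The same is true of the effect of indirect spillovers on the value of a sector. The source of the restriction is that productivity is bounded and its drift is nonnegative, so every sector already averages at least half the maximal productivity. To describe larger losses, one must change the model and not only its network or parameters. Theorem 4.6 also shows that a planner may want less research in total, so aggregate under-investment has to be checked in each calibration.

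Three questions remain open.

- The constant $\theta_1$ is approached in a limit with $\alpha$ near one, patient firms, expensive research and a small source sector. For fixed $\alpha$ we have only placed the worst welfare gap in $[\theta_\alpha,C_\alpha\theta_\alpha]$, and the worst price of anarchy in $[1+\theta_\alpha,1+\frac43\theta_\alpha]$. We expect the lower endpoints to be the true values, but have not proved this.
- Theorem 4.5 concerns the value of a sector. We have not obtained a sharp counterpart for mean productivity, the quantity simulated in [2].
- We do not know whether $4^{1/(1-\gamma)}$ is the largest possible factor of over-investment.
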